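# Hazard Ratios in Wasserstein Survival Regression: Minimax Rates under Proportional Hazards with Random Baselines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wasserstein survival regression averages the random survival distributions of patient subgroups through their quantile functions. The resulting curves are in general not identified from subgroups of bounded size. We ask whether the effect of covariates on these curves can still be estimated. Suppose that a subgroup-level covariate in $\mathbb R^p$ with $L$ levels acts proportionally on a random baseline cumulative hazard, which is independent of the covariate, continuous, and subject to a moment bound. The Wasserstein regression function then follows the Cox model with the same coefficient $\beta$. We determine the minimax rates for $\beta$ from $n$ subgroups of fixed size $N$, when the probability of complete follow-up is bounded below.

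If censoring is independent of the baseline given the covariate, the local minimax rate is $n^{-r/(2r+1)}$, where $r$ is the least degree of a solution to an explicit interpolation problem. For almost every $\beta$, $r=NL-p$. At finitely many $\beta$ there is no solution, and exactly these values can be tested at the rate $n^{-1/2}$. For two treatment groups they are the hazard ratios $k/k'$ with integers $1\le k,k'\le N$. If censoring may depend on the baseline, and early censoring is at most of the order of early mortality, the minimax rate is $n^{-N/(2N+1)}$ at every $\beta$.

*Keywords:* Fréchet mean, frailty, polynomial interpolation, proportional hazards, Wasserstein space

## 1 Introduction

Comparisons of survival are usually reported as a set of survival curves together with a hazard ratio. When patients belong to subgroups such as clinics or families, each with its own survival distribution, both summaries depend on how the subgroups are averaged. Pooling the patients distorts hazard ratios. High-risk subgroups are depleted faster under the less favorable treatment, so a ratio that is constant within every subgroup is in general not the ratio between the pooled populations.

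The Cox proportional hazards (CPH) model (Cox, 1972) has two standard extensions to this situation. Stratification leaves the baseline of each subgroup arbitrary, but only estimates effects of covariates that vary within subgroups (Holt and Prentice, 1974). Frailty models admit subgroup-level covariates, but usually require all baselines to be random multiples of one function. Root-$n$ inference is available for parametric laws of the multiplier (Parner, 1998; Kosorok et al., 2004).

The Wasserstein-Kaplan-Meier (WKM) regression of Zhou and Müller (2025) combines subgroup-level covariates with unstructured random survival and censoring distributions. Its target is the conditional Fréchet mean in the Wasserstein space. In one of their simulation settings this target has proportional hazards, and the CPH fit nevertheless misses it. Their theory requires growing subgroups, and some such requirement is unavoidable for the curves. With bounded subgroup sizes the Fréchet mean is not identified (Peng et al., 2026). For $n$ uncensored subgroups of size $N$, its minimax error over arbitrary distributions on a compact interval has order $n^{-1/2}+N^{-1/2}+\{N\log(2n)\}^{-1/4}$ (Bourarach et al., 2026).

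We ask whether the Wasserstein regression function has a hazard ratio, and how well that ratio can be estimated from subgroups too small to identify the curves. Throughout, discrete covariates act proportionally on a random baseline that is independent of them and satisfies a moment bound.

The closest earlier work concerns the mixed proportional hazards model, which has one patient per subgroup and a time-constant frailty with unknown law. Elbers and Ridder (1982) proved identification when the frailty has finite mean. With a Weibull baseline the information is singular (Hahn, 1994), and Ishwaran (1996) obtained optimal rates of the form $n^{-d/(2d+1)}$, with $d$ set by a moment condition. Horowitz (1999) allowed a nonparametric baseline and, with continuous covariates, came arbitrarily close to the rate $n^{-2/5}$. Ridder and Woutersen (2003) recovered root-$n$ rates for parametric baseline hazards bounded away from zero and infinity at the origin. Identification has also been studied for repeated spells (Honoré, 1993) and for Lévy-driven frailty (Botosaru, 2020). We borrow from Honoré (1990) and Horowitz (1999) the idea of using early deaths, which precede most of the selection. We are not aware of minimax rates for subgroup-level effects with unstructured random baselines.

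We obtain three results, after observing that the Fréchet mean preserves hazard ratios. First, when censoring is conditionally independent of the baseline, the minimax exponent is determined by a polynomial interpolation problem. It depends on the subgroup size, the design, and arithmetic properties of the hazard ratios. Second, we characterize the finitely many coefficient values that can be tested at the parametric rate. Third, we let the censoring distribution depend on the survival distribution of the subgroup, as the WKM model does, under a bound on early censoring. The exponent then depends on the subgroup size alone. The lower bounds use the fact that no smoothness in time is assumed.

Section 2 collects notation and standard facts. Section 3 describes the model and the estimators, and Section 4 gives the rates. Section 5 treats implementation and two treatment groups, and Section 6 discusses limitations. Proofs are in Section S.1 of the Supplementary Material.

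## 2 Preliminaries

For a probability measure $\mu$ on $[0,\infty)$, write $F_\mu$, $S_\mu=1-F_\mu$ and $F_\mu^{-1}$ for its distribution, survival and quantile functions. On the space $\mathcal W$ of probability measures on $[0,\tau]$, the Wasserstein metric satisfies
$$d_{\mathcal W}^2(\mu_1,\mu_2)=\int_0^1\{F_{\mu_1}^{-1}(u)-F_{\mu_2}^{-1}(u)\}^2du .$$
The conditional Fréchet mean $m_\oplus(z)=\arg\min_{\omega\in\mathcal W}E\{d^2_{\mathcal W}(\mu,\omega)\mid Z=z\}$ therefore has quantile function $E(F_\mu^{-1}\mid Z=z)$ (Petersen and Müller, 2019).

Consider an independently censored sample whose survival times have a continuous cumulative hazard $A$. Let $R(t)$ be the number at risk. The Nelson-Aalen estimator $\hat A(t)$ sums $1/R$ over the deaths observed by time $t$. While $A(t)$ is finite,
$$\hat A(t)-\int_0^t\mathbf 1_{R>0}\,dA\quad\text{is a mean-zero martingale with variance}\quad\int_0^tE(\mathbf 1_{R>0}/R)\,dA; \tag{1}$$
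see Andersen et al. (1993, Section IV.1).

For distinct points, the divided difference is $f[y_0,\dots,y_m]=\sum_jf(y_j)/\prod_{l\ne j}(y_j-y_l)$. It vanishes for polynomials of degree less than $m$, and equals $f^{(m)}/m!$ at an intermediate point for smooth real $f$. We write $d_{TV}$ for total variation distance and $\|\cdot\|$ for the Euclidean norm. The symbols $\lesssim$ and $\asymp$ denote one- and two-sided bounds up to constants.

## 3 Methodology

### 3.1 Proportional hazards in the Wasserstein space

Let $(Z_i,\mu_i,\nu_i)$, $i=1,\dots,n$, be independent copies of $(Z,\mu,\nu)$. The covariate $Z$ has a fixed law whose support $\mathcal Z\subset\mathbb R^p$ consists of $L$ points and lies in no affine hyperplane. Given $(Z_i,\mu_i,\nu_i)$, the survival times $T_{ij}\sim\mu_i$ and censoring times $C_{ij}\sim\nu_i$, $j=1,\dots,N$, are independent. We observe $Z_i$, $Y_{ij}=\min(T_{ij},C_{ij})$ and $\delta_{ij}=\mathbf 1_{T_{ij}\le C_{ij}}$. The size $N\ge1$ is fixed, and we put $D=NL$.

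Our model is
$$S_\mu(t)=\exp\{-e^{\beta^{\mathrm T}Z}\Lambda(t)\},\qquad \Lambda\text{ independent of }Z, \tag{2}$$
where $\Lambda$ is a random cumulative hazard function. The independence holds, for example, when treatments are randomized to subgroups. The baselines of different subgroups may have different shapes and may cross.

**Proposition 1.** *Suppose that (2) holds with $\mu\in\mathcal W$. Let $S_\oplus$ be the survival function of the Fréchet mean of the random measure with survival function $e^{-\Lambda}$. Then $S_{m_\oplus(z)}=S_\oplus^{\exp(\beta^{\mathrm T}z)}$ for all $z\in\mathcal Z$.*

Thus $e^{\beta^{\mathrm T}(z-z')}$ is both the hazard ratio within a subgroup and the hazard ratio between two Wasserstein regression curves. This elementary fact is an instance of the shape preservation of quantile averaging (Genest, 1992).

### 3.2 Estimation from first deaths

At level $z$, the first death among $k$ patients of one subgroup has cumulative hazard
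$$A_{k,z}(t)=-\log E\{e^{-x_{k,z}(\beta)\Lambda(t)}\},\qquad x_{k,z}(\beta)=ke^{\beta^{\mathrm T}z}. \tag{3}$$
Taking $k$ patients in place of one acts like a treatment with known hazard ratio $k$. We call the $D$ numbers $x_{k,z}(\beta)$, $1\le k\le N$, $z\in\mathcal Z$, the *nodes*. At early times, (3) has a smooth expansion in the node.

**Lemma 1.** *Let $V\ge0$ satisfy $E(V)=1$ and $E(V^D)\le B$. Put $\kappa(y)=-\log E(e^{-yV})$ and $\ell(y)=\log\{\kappa(y)/y\}$, with $\ell(0)=0$. There are $y_0,C>0$, depending only on $B$ and $D$, such that on $[0,y_0]$ one has $1/2\le\kappa'\le1$ and the first $D-1$ derivatives of $\ell$ are bounded by $C$.*

Let $a(t)=E\{\Lambda(t)\}$, and let $\kappa_t,\ell_t$ correspond to $V=\Lambda(t)/a(t)$. Then $A_{k,z}(t)=\kappa_t\{a(t)x_{k,z}(\beta)\}$, so
$$\log\{A_{k,z}(t)/k\}=\beta^{\mathrm T}z+\log a(t)+\ell_t\{a(t)x_{k,z}(\beta)\}. \tag{4}$$
For small $a(t)$, the right side is a linear function of $z$ plus approximately a polynomial in the node. The next quantity measures how far these two parts can be separated.

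**Definition.** The *interpolation degree* $r(\beta)$ is the least degree of a real polynomial $Q$ such that, for some $h\in\mathbb R^p\setminus\{0\}$,
$$Q(ke^{\beta^{\mathrm T}z})=h^{\mathrm T}z\qquad\text{for all }1\le k\le N,\ z\in\mathcal Z. \tag{5}$$
If there is no such polynomial, $r(\beta)=\infty$.

Let $X_r(b)$ be the $D\times(p+r)$ matrix with rows $(z^{\mathrm T},1,x_{k,z}(b),\dots,x_{k,z}(b)^{r-1})$, and let $\mathcal B_r=\{\beta:r\le r(\beta)<\infty\}$.

**Proposition 2.**

*(a) $r(\beta)=\infty$ if and only if $\mathbb R^p$ is spanned by those differences $z-z'$ of points of $\mathcal Z$ for which $e^{\beta^{\mathrm T}(z-z')}\in\{k/k':1\le k,k'\le N\}$. This holds for finitely many $\beta$, including $\beta=0$.*

*(b) For all other $\beta$, $N\le r(\beta)\le NL-p$. Each $\mathcal B_r$ is open, and $X_r$ has full column rank on it.*

*(c) $r(\beta)=NL-p$ for Lebesgue-almost every $\beta$.*

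The variable $\min_{j\le k}Y_{ij}$, together with the indicator that it is a death, is an observation of $\min_{j\le k}T_{ij}$ censored by $\min_{j\le k}C_{ij}$. Let $\hat A_{k,z}$ be the Nelson-Aalen estimator from these observations over the subgroups with $Z_i=z$. Let $\hat t_\varepsilon$ be the $\lceil n\varepsilon\rceil$th smallest uncensored value among $Y_{11},\dots,Y_{n1}$.

For a chosen order $r\ge1$, take $\varepsilon=n^{-1/(2r+1)}$ and form the $D$ responses
$$\hat y_{k,z}=\log\{\hat A_{k,z}(\hat t_\varepsilon)/k\}.$$
Let $b_1$ be the coefficient of $z$ in the least squares regression of $\hat y$ on $(z,1)$. For $l=2,\dots,r$, let $b_l$ be the coefficient of $z$ in the regression of $\hat y$ on $X_r(b_{l-1})$. The estimator is $\hat\beta_r=b_r$.

If $\nu$ depends on $\Lambda$, censoring is informative across subgroups, and we use a second estimator. Let $\tilde A_z$ be the average of the within-subgroup Nelson-Aalen estimators at level $z$. With $\varepsilon=n^{-1/(2N+1)}$, let $\tilde\beta$ be the coefficient of $z$ in the regression of $\log\tilde A_z(\hat t_\varepsilon)$ on $(z,1)$. Either estimator is set to zero if a step is undefined.

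## 4 Theory

Fix $\tau<\infty$, $0<\eta<1$ and $B>1$. We use the following conditions.

**(C1)** Almost surely, $F_\mu$ is continuous, $\mu$ is carried by $[0,\tau]$, and $S_\nu(\tau)\ge\eta$.

**(C2)** There is $t_0<\tau$ with $a(t_0)=1$, and $E\{\Lambda(t)^D\}\le Ba(t)^D$ for $t\le t_0$.

**(C3)** Given $Z$, the censoring distribution $\nu$ is independent of $\Lambda$.

**(C3′)** $E\{F_\nu(t)^D\}\le Ba(t)^D$ for $t\le t_0$.

Condition (C1) corresponds to the first condition of Zhou and Müller (2025). Condition (C2) bounds the relative variation of the cumulative hazard, with $a$ and $t_0$ unknown. It covers gamma and lognormal frailties, and frailty processes bounded away from zero and infinity. Condition (C3′) is an alternative to (C3). It allows arbitrary dependence of $\nu$ on $(Z,\Lambda)$, but keeps early censoring at most of the order of early mortality.

Let $\mathcal P_{\rm ind}(\beta)$ be the set of laws of $(Z,\mu,\nu)$ satisfying (2), (C1), (C2) and (C3). Define $\mathcal P_{\rm dep}(\beta)$ with (C3′) in place of (C3).

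For either family $\mathcal P$, call $\beta_0$ *unresolvable at rate* $\rho_n$ if there are $c>0$ and a unit vector $h$ with the following property. For all large $n$, some member of $\mathcal P(\beta_0)$ and some member of $\mathcal P(\beta_0+c\rho_nh)$ give laws of the whole sample within total variation distance $1/4$. Every estimator then has error at least $c\rho_n/2$, with probability at least $3/8$, under one of the two.

**Theorem 1.** *Consider the family $\mathcal P_{\rm ind}$.*

*(a) If $K$ is a compact subset of $\mathcal B_r$, then uniformly over $\beta\in K$ and $\mathcal P_{\rm ind}(\beta)$,*
$$\|\hat\beta_r-\beta\|=O_p(n^{-r/(2r+1)}).$$

*(b) If $r=r(\beta_0)<\infty$, then $\beta_0$ is unresolvable at rate $n^{-r/(2r+1)}$, even without censoring.*

*Hence, for $r=r(\beta_0)<\infty$, the minimax rate on every sufficiently small ball around $\beta_0$ is $n^{-r/(2r+1)}$.*

For almost every $\beta$ the rate is that of a nonparametric problem with $NL-p$ derivatives, although no derivatives in time are assumed. Each additional patient per subgroup adds $L$ to this count. Part (b) holds for every $B>1$, so an arbitrarily small allowance for random variation rules out root-$n$ estimation.

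Call $\beta_0$ *testable at the parametric rate* if, for every $M_n\to\infty$, there are tests of $\beta=\beta_0$ against $M_nn^{-1/2}\le\|\beta-\beta_0\|\le1$ whose two error probabilities tend to zero uniformly.

**Theorem 2.** *In the family $\mathcal P_{\rm ind}$, $\beta_0$ is testable at the parametric rate if and only if $r(\beta_0)=\infty$.*

For example, a hazard ratio of 2 implies that one treated lifetime has the same law as the first death in a control pair. This can be checked without estimating any feature of the baseline. Theorem 2 shows that such coincidences of nodes are the only source of parametric accuracy.

**Theorem 3.** *Consider the family $\mathcal P_{\rm dep}$.*

*(a) For every compact $K\subset\mathbb R^p$, uniformly over $\beta\in K$ and $\mathcal P_{\rm dep}(\beta)$,*
$$\|\tilde\beta-\beta\|=O_p(n^{-N/(2N+1)}).$$

*(b) Every $\beta_0$ is unresolvable at rate $n^{-N/(2N+1)}$.*

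Once censoring may depend on the baseline, additional covariate levels no longer improve the exponent. Even the hypothesis of no effect cannot be tested at the parametric rate.

## 5 Implementation and Examples

### 5.1 Implementation details

Computing $\hat\beta_r$ requires $D$ Nelson-Aalen estimates and $r$ least squares fits. The order $r=NL-p$ is known from the design and is rate optimal near almost every $\beta$. High orders give ill-conditioned matrices, and Theorem 1(a) covers every lower order as well.

Theorems 1–3 also hold for i.i.d. subgroup sizes that are independent of $(Z,\mu,\nu)$ and have largest possible value $N$. For the upper bounds, retain the subgroups of size $N$, which form a positive fraction of the sample. For the lower bounds, note that such data arise from subgroups of size $N$ by deleting patients at random.

### 5.2 Two treatment groups

Let $\mathcal Z=\{0,1\}$ and $\theta=e^\beta$. By Proposition 2, $r(\beta)=\infty$ exactly when $\theta=k/k'$ with $1\le k,k'\le N$. Otherwise $r(\beta)$ is the degree of the interpolant that equals 0 at $1,\dots,N$ and 1 at $\theta,\dots,N\theta$. With $W(x)=\prod_{k=1}^N(x-k)$, its coefficient of $x^{2N-1}$ is a nonzero multiple of
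$$\sum_{k=1}^N(-1)^{k-1}\binom{N-1}{k-1}\frac1{W(k\theta)}.$$
This sum is nonzero for $N=1$. It is nonzero for $N=2$, because $W(2\theta)-W(\theta)=3\theta(\theta-1)$. For $N=3$ it equals
$$\frac{5\theta^2(17\theta^2-38\theta+17)}{3(\theta-1)(\theta-2)(\theta-3)(2\theta-1)(2\theta-3)(3\theta-1)(3\theta-2)},$$
which vanishes at $\theta=(19\pm6\sqrt2)/17$. There the degree is 4: if $Q$ were cubic, the roots of $Q$ and of $Q-1$ would have the same sum, forcing $\theta=1$. Table 1 lists the resulting rates.

**Table 1:** Local minimax rates for two treatment groups. The three middle columns refer to $\mathcal P_{\rm ind}$.

| $N$ | Testable at rate $n^{-1/2}$ | Slower exceptions | All other $\theta$ | $\mathcal P_{\rm dep}$, all $\theta$ |
|---|---|---|---|---|
| 1 | $1$ | none | $n^{-1/3}$ | $n^{-1/3}$ |
| 2 | $\frac12,1,2$ | none | $n^{-3/7}$ | $n^{-2/5}$ |
| 3 | $\frac13,\frac12,\frac23,1,\frac32,2,3$ | $n^{-4/9}$ at $\frac{19\pm6\sqrt2}{17}$ | $n^{-5/11}$ | $n^{-3/7}$ |

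## 6 Discussion

Under model (2), Wasserstein regression curves have the hazard ratio that holds within subgroups. Under the conditions of Section 4, this ratio can be estimated at a polynomial rate from subgroups of any fixed size.

Model (2) is stronger than proportional hazards for $m_\oplus$ alone, and our results do not cover the weaker assumption. The baselines in the lower bounds are absolutely continuous but have very irregular hazard rates, so bounded or smooth hazards may permit faster rates. We have not studied adaptation to exceptional values of $r(\beta)$, the size of the constants, or finite-sample performance.

## References

Andersen, P. K., Borgan, Ø., Gill, R. D., and Keiding, N. (1993), *Statistical Models Based on Counting Processes*, Springer.

Botosaru, I. (2020), "Nonparametric analysis of a duration model with stochastic unobserved heterogeneity," *Journal of Econometrics*, 217, 112–139.

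Bourarach, N., Heck, G., and Patilea, V. (2026), "Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes," arXiv:2612.35086.

Cox, D. R. (1972), "Regression models and life-tables," *Journal of the Royal Statistical Society: Series B*, 34, 187–220.

Elbers, C. and Ridder, G. (1982), "True and spurious duration dependence: the identifiability of the proportional hazard model," *Review of Economic Studies*, 49, 403–409.

Genest, C. (1992), "Vincentization revisited," *Annals of Statistics*, 20, 1137–1142.

Hahn, J. (1994), "The efficiency bound of the mixed proportional hazard model," *Review of Economic Studies*, 61, 607–629.

Holt, J. D. and Prentice, R. L. (1974), "Survival analyses in twin studies and matched pair experiments," *Biometrika*, 61, 17–30.

Honoré, B. E. (1990), "Simple estimation of a duration model with unobserved heterogeneity," *Econometrica*, 58, 453–473.

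Honoré, B. E. (1993), "Identification results for duration models with multiple spells," *Review of Economic Studies*, 60, 241–246.

Horowitz, J. L. (1999), "Semiparametric estimation of a proportional hazard model with unobserved heterogeneity," *Econometrica*, 67, 1001–1028.

Ishwaran, H. (1996), "Uniform rates of estimation in the semiparametric Weibull mixture model," *Annals of Statistics*, 24, 1572–1585.

Jakobsen, S. K., Sørensen, T. B., and Conitzer, V. (2016), "Timeability of extensive-form games," in *Proceedings of the 2016 ACM Conference on Innovations in Theoretical Computer Science*.

Kosorok, M. R., Lee, B. L., and Fine, J. P. (2004), "Robust inference for univariate proportional hazards frailty regression models," *Annals of Statistics*, 32, 1448–1491.

Parner, E. (1998), "Asymptotic theory for the correlated gamma-frailty model," *Annals of Statistics*, 26, 183–214.

Peng, J., Stijven, F., Wang, L., and Gilbert, P. B. (2026), "Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling," arXiv:2606.10096.

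Petersen, A. and Müller, H.-G. (2019), "Fréchet regression for random objects with Euclidean predictors," *Annals of Statistics*, 47, 691–719.

Ramsey, F. P. (1930), "On a problem of formal logic," *Proceedings of the London Mathematical Society*, 30, 264–286.

Ridder, G. and Woutersen, T. M. (2003), "The singularity of the information matrix of the mixed proportional hazard model," *Econometrica*, 71, 1579–1589.

Zhou, Y. and Müller, H.-G. (2025), "Wasserstein-Kaplan-Meier survival regression," *Journal of Computational and Graphical Statistics*.

## SUPPLEMENTARY MATERIAL

## S.1 Proofs

Write $\theta_z=e^{\beta^{\mathrm T}z}$, and let $0<\underline\theta\le\theta_z\le\bar\theta$ on the bounded set of coefficients under consideration. Constants may depend on that set, on $N$, $\eta$, $B$, and on the law of $Z$. All $O_p$ terms are uniform.

### S.1.1 Proofs of Proposition 1 and Lemma 1

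*Proof of Proposition 1.* Let $\mu^0$ have survival function $e^{-\Lambda}$. The relation $S_\mu=S_{\mu^0}^{\theta}$ is equivalent to $F_\mu^{-1}(u)=F_{\mu^0}^{-1}\{1-(1-u)^{1/\theta}\}$ for $0<u<1$. Take expectations given $Z=z$ and use the independence of $\mu^0$ and $Z$. The same relation results between $m_\oplus(z)$ and the Fréchet mean of $\mu^0$. □

*Proof of Lemma 1.* On $[0,1]$, $E(e^{-yV})\ge e^{-1}$ by Jensen's inequality, and its first $D$ derivatives are bounded by $B$. Hence $\kappa$ has $D\ge2$ bounded derivatives. It is concave with $\kappa(0)=0$ and $\kappa'(0)=1$, so $1/2\le\kappa'\le1$ on some $[0,y_0]$. The remaining claim follows from $\ell(y)=\log\int_0^1\kappa'(sy)\,ds$. □

### S.1.2 Proof of Proposition 2

(a) Let $d$ be the number of distinct nodes. Let $H$ be the space of vectors $h$ such that $h^{\mathrm T}z=h^{\mathrm T}z'$ whenever $x_{k,z}=x_{k',z'}$. By Lagrange interpolation, (5) is solvable exactly when $h\in H$. Thus $r(\beta)=\infty$ if and only if $H=\{0\}$, which is the spanning condition. In that case $\beta$ solves one of finitely many nonsingular linear systems.

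(b) Let $p'=\dim H\ge1$. The space $H$ is defined by at most $D-d$ equations, so $p'\ge p-(D-d)$. The interpolant of degree at most $d-1$ is linear in $h\in H$, and some $h\ne0$ makes its top $p'-1$ coefficients vanish. Therefore
$$r(\beta)\le d-p'\le D-p.$$
A solution of (5) is nonconstant, because $\mathcal Z$ lies in no hyperplane. It takes the same value at $N$ distinct points, so $r(\beta)\ge N$.

A null vector of $X_r(\beta)$ is a pair $(h,Q)$ satisfying (5) with $\deg Q<r$. If $\beta\in\mathcal B_r$, then $h=0$. Then $Q$ has $d>r$ roots, so $Q=0$. Conversely, full column rank implies $r(\beta)\ge r$. Hence $\mathcal B_r$ is the open set where $X_r$ has full column rank, with finitely many points removed.

(c) The determinant of the square matrix $X_{D-p}(\beta)$ is real analytic, so it suffices to show that it is nonzero somewhere. Choose $b$ and label $\mathcal Z=\{z_1,\dots,z_L\}$ so that $\lambda_l=b^{\mathrm T}z_l$ is strictly increasing. Take $\beta=sb$ with $s\to\infty$. The nodes $x_{kl}=ke^{s\lambda_l}$ are then distinct. Put $\omega(x)=\prod_{k,l}(x-x_{kl})$.

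A null vector gives a polynomial $Q$ of degree less than $D-p$ with $Q(x_{kl})=h^{\mathrm T}(z_l-z_1)$. For $1\le i\le p$, the divided difference of $x^{i-1}Q(x)$ over all $D$ nodes vanishes. Thus $Mh=0$, where the $i$th row of $M$ is
$$\sum_{k,l}\frac{x_{kl}^{i-1}}{\omega'(x_{kl})}(z_l-z_1)^{\mathrm T}.$$
It is enough to prove that $\det M\ne0$ for large $s$, since then $h=0$ and $Q=0$. By the Cauchy-Binet formula,
$$\det M=\sum_{2\le l_1<\dots<l_p}\det(z_{l_1}-z_1,\dots,z_{l_p}-z_1)\sum_{k_1,\dots,k_p}\frac{\prod_{i<j}(x_{k_jl_j}-x_{k_il_i})}{\prod_i\omega'(x_{k_il_i})}. \tag{6}$$
The numerator is asymptotic to $\prod_ix_{k_il_i}^{i-1}$, and
$$\frac{x_{kl}^{i-1}}{\omega'(x_{kl})}\sim\{(-1)^NN!\}^{l-L}\,\frac{k^{i-1-N(l-1)}}{\prod_{k'\ne k}(k-k')}\,e^{-s\phi_i(l)},\qquad \phi_i(l)=(Nl-i)\lambda_l+N\sum_{l'>l}\lambda_{l'}.$$
Since $l_i\ge i+1$, the power of $k$ is negative. Summing the middle factor over $k$ gives a divided difference of a negative power at $1,\dots,N$, which is nonzero. The inner sum in (6) is therefore asymptotic to a nonzero constant times $\exp\{-s\sum_i\phi_i(l_i)\}$.

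For $l>i$ we have $\phi_i(l+1)-\phi_i(l)=(Nl-i)(\lambda_{l+1}-\lambda_l)>0$. Let $l_i^*$ be the first $l$ for which $z_2-z_1,\dots,z_l-z_1$ span a space of dimension $i$. The tuple $(l_i^*)$ has a nonzero determinant in (6), and every tuple with a nonzero determinant satisfies $l_i\ge l_i^*$ for all $i$. Its term dominates all others, so $\det M\ne0$ for large $s$. □

### S.1.3 Proofs of the upper bounds

Let $\bar A_z(t)$ be the expectation, given $Z=z$, of the Nelson-Aalen estimator of one subgroup.

**Lemma 2.** *Assume (2), (C1) and (C2). Let $\varepsilon=\varepsilon_n$ stay below a sufficiently small constant, with $n\varepsilon\to\infty$. There are nonrandom $t_-<t_+\le t_0$ with $a(t_\pm)\asymp\varepsilon$ such that $P(t_-\le\hat t_\varepsilon\le t_+)\to1$ and*
$$\sup_{t\le t_+}|\tilde A_z(t)-\bar A_z(t)|=O_p\{(\varepsilon/n)^{1/2}\}.$$
*Under (C3), the same bound holds for $\sup_{t\le t_+}|\hat A_{k,z}(t)-A_{k,z}(t)|$.*

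*Proof.* By dominated convergence, $a$ is continuous on $[0,t_0]$, and $a(0)=0$. Put $J(t)=P(Y_{11}\le t,\delta_{11}=1)$. For $t\le t_0$,
$$\bar\theta a(t)\ge J(t)\ge\eta E\{1-e^{-\underline\theta\Lambda(t)}\}\ge\eta\{\underline\theta a(t)-B\underline\theta^2a(t)^2/2\}.$$
Choose $a(t_-)=\varepsilon/(2\bar\theta)$ and $a(t_+)=4\varepsilon/(\eta\underline\theta)$. Then $J(t_-)\le\varepsilon/2$ and $J(t_+)\ge2\varepsilon$. Chebyshev's inequality for the two binomial counts gives the first claim.

In terms of the ordered observations, the Nelson-Aalen estimator of subgroup $i$ is
$$\sum_{m=1}^N(N-m+1)^{-1}\mathbf 1\{Y_{i(m)}\le t,\ \delta_{i(m)}=1\}.$$
Given the covariates, $\tilde A_z$ is thus a fixed combination of $N$ empirical subdistribution functions $\hat G$. Each is based on $n_z$ subgroups, where $n_z\asymp n$ with probability tending to one, and its mean satisfies $G(t_+)\le N\bar\theta a(t_+)\le1/2$. Doob's inequality for the martingale $(\hat G-G)/(1-G)$ gives $E\sup_{t\le t_+}(\hat G-G)^2\le8G(t_+)/n_z$. This proves the second claim.

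Under (C3), $\min_{j\le k}T_{ij}$ and $\min_{j\le k}C_{ij}$ are independent given $Z_i$, so (1) applies to $\hat A_{k,z}$. For $t\le t_0$, the number at risk is binomial with $n$ trials and success probability at least $P(Z=z)\eta^Ne^{-N\bar\theta}$. Hence $E(\mathbf 1_{R>0}/R)\le2E\{1/(R+1)\}\lesssim1/n$ and $P\{R(t_+)=0\}\to0$. Jensen's inequality gives $A_{k,z}(t_+)\le N\bar\theta a(t_+)$, and Doob's inequality completes the proof. □

*Proof of Theorem 1(a).* Write $\hat t=\hat t_\varepsilon$, and work on the event $t_-\le\hat t\le t_+$. By Lemma 1, $A_{k,z}(\hat t)\asymp\varepsilon$. Since $(n\varepsilon)^{-1/2}=\varepsilon^r$, Lemma 2 and (4) give
$$\hat y_{k,z}=\beta^{\mathrm T}z+\log a(\hat t)+\ell_{\hat t}\{a(\hat t)x_{k,z}(\beta)\}+e_{k,z},\qquad\|e\|=O_p(\varepsilon^r).$$
The third term is $O(\varepsilon)$, so $\|b_1-\beta\|=O_p(\varepsilon)$.

By Proposition 2, $r\le D-1$. For $b$ near $\beta$, Lemma 1 and Taylor's theorem give
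$$\ell_{\hat t}\{a(\hat t)x_{k,z}(\beta)\}=\sum_{m=0}^{r-1}\frac{\ell_{\hat t}^{(m)}(0)a(\hat t)^m}{m!}\,x_{k,z}(b)^m+O(\varepsilon^r+\varepsilon\|b-\beta\|).$$
The sum and $\log a(\hat t)$ are absorbed by the polynomial columns of $X_r(b)$. The smallest singular value of $X_r(b)$ is bounded below on a neighborhood of $K$. Thus, with probability tending to one,
$$\|b_l-\beta\|\lesssim\varepsilon\|b_{l-1}-\beta\|+\varepsilon^r+\|e\|.$$
By induction, $\|b_l-\beta\|=O_p(\varepsilon^l)$ for $l\le r$. □

*Proof of Theorem 3(a).* Given $(Z,\mu,\nu)$, the probability that a subgroup has nobody at risk at a time $s\le t$ is at most $\{\theta_Z\Lambda(t)+F_\nu(t)\}^N$. Applying (1) conditionally gives, for $t\le t_0$,
$$0\le\theta_za(t)-\bar A_z(t)\le\theta_zE[\Lambda(t)\{\theta_z\Lambda(t)+F_\nu(t)\}^N\mid Z=z]\lesssim a(t)^{N+1}.$$
The last step uses Hölder's inequality, (C2), (C3′) and $N+1\le D$. By Lemma 2,
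$$\log\tilde A_z(\hat t_\varepsilon)=\beta^{\mathrm T}z+\log a(\hat t_\varepsilon)+O_p\{\varepsilon^N+(n\varepsilon)^{-1/2}\}.$$
Both error terms equal $n^{-N/(2N+1)}$, and the intercept absorbs $\log a(\hat t_\varepsilon)$. □

### S.1.4 Two lemmas for the lower bounds

The lower bounds follow the moment matching approach that is standard for mixtures; compare Bourarach et al. (2026). The first lemma offsets a polynomial displacement of the nodes by reweighting a small hazard increment.

**Lemma 3.** *Fix $0<v_0<\dots<v_d$, $0=x_0<\dots<x_d$, and a real polynomial $Q$ of degree at most $r$, where $r\ge0$. There are $\varepsilon_0\in(0,1)$ and $c,C>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $0\le\gamma\le c\varepsilon^r$, there is a probability vector $w$ with $|w_l-(d+1)^{-1}|\le C\gamma\varepsilon^{-r}$ and*
$$\sum_{l=0}^dw_l\exp\{-\varepsilon v_lx_me^{\gamma Q(x_m)}\}=\frac1{d+1}\sum_{l=0}^de^{-\varepsilon v_lx_m},\qquad m=0,\dots,d. \tag{7}$$

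*Proof.* Put $y_m=\varepsilon x_m$, $f_l^0(y)=e^{-v_ly}$ and $f_l^1(y)=\exp\{-v_lye^{\gamma Q(y/\varepsilon)}\}$. On the complex unit disc, $|\gamma Q(y/\varepsilon)|\lesssim\gamma\varepsilon^{-r}$, and hence $|f_l^1-f_l^0|\lesssim\gamma\varepsilon^{-r}$.

Define matrices by $M^i_{ml}=f_l^i[y_0,\dots,y_m]$. Equations (7) are equivalent to $M^1w=M^0w^0$, where $w^0$ is the uniform vector. When $y_d\le1/2$, the formula
$$f[y_0,\dots,y_m]=\frac1{2\pi\mathrm i}\oint_{|y|=1}\frac{f(y)\,dy}{\prod_{j\le m}(y-y_j)}$$
shows that $\|M^1-M^0\|\lesssim\gamma\varepsilon^{-r}$. As $\varepsilon\to0$, $M^0$ tends to the invertible matrix $\{(-v_l)^m/m!\}_{m,l}$. For small $\varepsilon_0$ and $c$, the inverse of $M^1$ is therefore bounded, and the solution satisfies $\|w-w^0\|\lesssim\gamma\varepsilon^{-r}$. Its entries are positive for small $c$, and they sum to one by the equation with $m=0$. □

The second lemma makes the exact death times within an interval almost uninformative. Its first step, a random increasing sequence whose subsequences of equal length have nearly the same law, is known from Jakobsen et al. (2016). We include a proof.

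**Lemma 4.** *For any $C_0,\zeta>0$ there are a random absolutely continuous distribution function $\Psi$ on $[0,1]$ and laws $\Pi_1,\dots,\Pi_N$ with the following property. Let $f$ be a $C_0$-Lipschitz density on $[0,1]$ and let $d\le N$. If $d$ variables are i.i.d. given $\Psi$, with distribution function $t\mapsto\int_0^{\Psi(t)}f$, then their unconditional joint law is within $\zeta$ of $\Pi_d$ in total variation.*

*Proof.* Fix $m\ge N$ and write $[m]=\{1,\dots,m\}$. We first find $M$ and a random strictly increasing map $\iota:[m]\to[M]$ such that
$$\sum_{(E,E')}d_{TV}\{\iota(E),\iota(E')\}\le\zeta/2. \tag{8}$$
The sum runs over the $J$ pairs of subsets of $[m]$ with $|E|=|E'|\le N$, and the distance is between laws.

By the minimax theorem for bilinear functions on compact convex sets, the minimum of this sum over laws of $\iota$ equals
$$\max_\varphi\min_\iota\sum_{(E,E')}[\varphi_{E,E'}\{\iota(E)\}-\varphi_{E,E'}\{\iota(E')\}].$$
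Here each $\varphi_{E,E'}$ is a $[0,1]$-valued function on subsets of $[M]$, and $\iota$ is nonrandom. Given $\varphi$, color each subset of $[M]$ of size at most $N$ by the vector of values $\lfloor2J\varphi_{E,E'}/\zeta\rfloor$. The number of colors is bounded independently of $M$ and $\varphi$. By the finite theorem of Ramsey (1930), for large $M$ every such coloring has an $m$-element set on whose subsets the color depends only on size. Taking $\iota$ to enumerate this set makes the sum at most $\zeta/2$, which proves (8).

Let $\Psi$ be the distribution function of the uniform law on the union of the intervals $((\iota(l)-1)/M,\iota(l)/M]$, $l\in[m]$. The $d$ variables can be written as $\Psi^{-1}(U_j)$, with $U_j$ i.i.d. from $f$ and independent of $\Psi$.

Replacing $f$ by its averages over $m$ equal cells changes their law by at most $NC_0/m$. After this replacement, given $\iota$ and the indices $\lceil mU_j\rceil$, the variables are independent and uniform on the intervals numbered $\iota(\lceil mU_j\rceil)$. Since $f\le1+C_0$, the indices are distinct except with probability at most $N^2(1+C_0)/m$. Given that they are distinct and form the set $E$, their order is uniformly random. The variables are then obtained from $\iota(E)$ by a Markov kernel that depends on neither $E$ nor $f$. Let $\Pi_d$ be the resulting law for $E=[d]$, apply (8), and take $m$ large. □

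### S.1.5 Proofs of the lower bounds

Both proofs compare $\beta_0$ with $\beta_0+\gamma h$, where $\|h\|=1$,
$$\varepsilon_*=n^{-1/(2r+1)},\qquad\gamma=c\,\varepsilon_*^r,$$
and $c$ is a small constant, chosen last. We take $r=r(\beta_0)$ for Theorem 1(b) and $r=N$ for Theorem 3(b). The first three steps are common to both.

*Step 1: the baseline.* Choose $\alpha>1$ with $\alpha^{2D}\le B$, and points $v_0<\dots<v_d$ in $[1,\alpha]$, with $d$ specified below. Let $\varepsilon_0$ be valid for the finitely many applications of Lemma 3 made below. Choose $q\in(1/\alpha,1)$ so close to 1 that $\varepsilon_j=\varepsilon_0q^j$ and $\sigma_j=\sum_{l\ge j}\varepsilon_l$ satisfy $\sigma_1>1$.

Divide $(0,\tau)$ into windows $I_j=[2^{-j-1}\tau,2^{-j}\tau)$, $j\ge0$. Let $V_j$, $j\ge1$, be independent variables with values in $\{v_0,\dots,v_d\}$. Let $\Psi_j$ be copies of $\Psi$ from Lemma 4 with $\zeta=n^{-2}$, rescaled to $I_j$ and independent of each other and of all other variables. Define
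$$\Lambda(t)=\begin{cases}\sum_{l>j}\varepsilon_lV_l+\varepsilon_jV_j\Psi_j(t),&t\in I_j,\ j\ge1,\\[2pt] \sum_{l\ge1}\varepsilon_lV_l-(2/\underline\theta)\log\{1-\Psi_0(t)\},&t\in I_0.\end{cases}$$
The resulting $\mu$ is continuous and carried by $[0,\tau]$. On $I_j$, $j\ge1$, we have $q\sigma_j\le\Lambda(t)\le\alpha\sigma_j$, so $\Lambda(t)\le\alpha^2a(t)$. Since $a(\tau/2)>1$, (C2) holds.

At the left endpoint of $I_j$, $j\ge1$, each patient at risk is censored with probability $1-G_j$. That is, $S_\nu$ is multiplied by $G_j$ there, and the remaining mass of $\nu$ is placed at $2\tau$. The pairs $(G_j,V_j)$ will be independent over $j$ given $Z$.

*Step 2: reduction to windows.* The *reduced data* of a subgroup consist of $Z$ and, for each patient, the censoring indicator and the window containing the observed time. They determine the observed censoring times. Together with the $(G_j,V_j)$, they are independent of the $\Psi_j$.

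Condition on the reduced data and on all $(G_j,V_j)$. The death times in different windows are then independent. Those in $I_j$ have the form in Lemma 4, with
$$f(u)\propto e^{-\theta_Z\varepsilon_jV_ju}\quad(j\ge1),\qquad f(u)\propto(1-u)^{2\theta_Z/\underline\theta-1}\quad(j=0).$$
These densities have a common Lipschitz constant, which we take as $C_0$. At most $N$ windows contain a death. Under either hypothesis, the law of the full data of a subgroup is therefore within $N\zeta$ of the image of its reduced data under one fixed Markov kernel. The distance between the two laws of the whole sample thus exceeds that for the reduced sample by at most $2N/n$.

*Step 3: early windows.* Call $I_j$, $j\ge1$, *early* if $\varepsilon_j<\varepsilon_*$ and *late* otherwise. The late windows are finite in number and follow all early ones. We shall arrange two properties.

(i) In early windows, the law of $(G_j,V_j)$ given $Z$ is the same under both hypotheses.

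(ii) In late windows, for every $z$ and all integers $k_1,k_2,k_3\ge0$ with $k_1+k_2+k_3\le N$, both hypotheses give the same value to
$$E\{(1-G_j)^{k_1}G_j^{k_2+k_3}(1-e^{-\theta_z\varepsilon_jV_j})^{k_2}e^{-k_3\theta_z\varepsilon_jV_j}\mid Z=z\}. \tag{9}$$

Expression (9) is the probability that, of the patients entering $I_j$, specified sets of sizes $k_1,k_2,k_3$ are censored, die and survive. Everyone entering $I_0$ dies there. By (ii) and independence across windows, the remaining reduced data have the same conditional law under both hypotheses, given $Z$ and the outcomes in the early windows.

To bound the contribution of these outcomes, reveal the early $(G_j,V_j)$ and the censoring times that fall in early windows. By (i), these have the same law under both hypotheses. Each patient's early outcome is then a function of an independent exponential variable with rate $\theta_Z$, censored at
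$$\Lambda_*=\sum_{j\text{ early}}\varepsilon_jV_j\le\frac{\alpha\varepsilon_*}{1-q}.$$
The Kullback-Leibler divergence between two such censored variables with rates $\theta$ and $\theta'$ is
$$(1-e^{-\theta\Lambda_*})\{\theta'/\theta-1-\log(\theta'/\theta)\}\lesssim\varepsilon_*\gamma^2.$$
The divergence for the whole reduced sample is thus at most a constant times $n\varepsilon_*\gamma^2=c^2$. By Pinsker's inequality and Step 2, the laws of the whole sample are within $1/4$ for small $c$ and large $n$. It remains to arrange (i) and (ii) within each family.

*Proof of Theorem 1(b).* Take $G_j=1$, so that there is no censoring and (C3) holds. Let $x_1,\dots,x_d$ be the distinct nodes at $\beta_0$. Let $(Q,h)$ solve (5) with $\deg Q=r$ and $\|h\|=1$. Writing $x=x_{k,z}(\beta_0)$, we have
$$x_{k,z}(\beta_0+\gamma h)=xe^{\gamma h^{\mathrm T}z}=xe^{\gamma Q(x)}.$$
Let the $V_j$ be independent of $Z$. They are uniform under the null hypothesis, and also in the early windows under the alternative.

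In a late window, $\gamma\le c\varepsilon_j^r$. Under the alternative we give $V_j$ the law $w$ from Lemma 3 with $\varepsilon=\varepsilon_j$. By (7), $E(e^{-k\theta_z\varepsilon_jV_j})$ is the same under both hypotheses for all $0\le k\le N$ and all $z$. Expression (9) is a linear combination of these expectations, so (ii) holds. □

*Proof of Theorem 3(b).* Take $d=N$ and any unit vector $h$. Choose $0<b\le q$ with $b\sigma_1\le1-\eta$. Let $G_j$ take values in
$$g_m=1-b\varepsilon_jm/N,\qquad m=0,\dots,N.$$
Then $S_\nu(\tau)\ge\eta$, and $F_\nu(t)\le b\sigma_j\le a(t)$ on $I_j$ for $j\ge1$. Thus (C1) and (C3′) hold. Under the null hypothesis, and in the early windows under the alternative, let $G_j$ and $V_j$ be uniform and independent of each other and of $Z$.

Fix a late window and a level $z$. Apply Lemma 3 with $\varepsilon=\varepsilon_j$, nodes $x_k=ke^{\beta_0^{\mathrm T}z}$ and the constant polynomial $h^{\mathrm T}z$. This gives weights $w_l^z=(N+1)^{-1}+O(\gamma)$. Put
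$$\xi_m=\prod_{m'\ne m}\frac{g_{m'}}{g_{m'}-g_m}.$$
By Lagrange's formula, $\sum_m\xi_mU(g_m)=U(0)$ for every polynomial $U$ of degree at most $N$. Also $|\xi_m|\lesssim\varepsilon_j^{-N}$. Under the alternative, set
$$P(G_j=g_m,V_j=v_l\mid Z=z)=\frac{w_l^z}{N+1}+\xi_m\Big(\frac1{N+1}-w_l^z\Big). \tag{10}$$
The second term is $O(\gamma\varepsilon_j^{-N})=O(c)$, so (10) is positive for small $c$. Since $\sum_m\xi_m=1$, summing over $m$ shows that $V_j$ is uniform for every $z$. Hence $\Lambda$ is independent of $Z$, as (2) requires.

By (7), the first term of (10) contributes to (9) exactly its value under the null hypothesis. The second term contributes
$$\Big\{\sum_m\xi_m(1-g_m)^{k_1}g_m^{k_2+k_3}\Big\}\sum_l\Big(\frac1{N+1}-w_l^z\Big)(1-e^{-\theta_z\varepsilon_jv_l})^{k_2}e^{-k_3\theta_z\varepsilon_jv_l}.$$
The first factor is zero if $k_2+k_3\ge1$, and the second is zero if $k_2+k_3=0$. Thus (ii) holds. □

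### S.1.6 Proof of Theorem 2

If $r=r(\beta_0)<\infty$, Theorem 1(b) excludes the required tests for $M_n=c\,n^{1/(4r+2)}$.

Suppose that $r(\beta_0)=\infty$. Take $\varepsilon$ to be a constant, small enough that Lemma 2 applies for $\|\beta-\beta_0\|\le1$ and that $N\bar\theta a(t_+)\le y_0$. Define
$$T_n=\max|\hat A_{k,z}(\hat t_\varepsilon)-\hat A_{k',z'}(\hat t_\varepsilon)|,$$
where the maximum is over pairs with $x_{k,z}(\beta_0)=x_{k',z'}(\beta_0)$. For such a pair and $t\in[t_-,t_+]$, Lemma 1 gives
$$|A_{k,z}(t)-A_{k',z'}(t)|\asymp|x_{k,z}(\beta)-x_{k',z'}(\beta)|\asymp|(\beta-\beta_0)^{\mathrm T}(z-z')|.$$
By Proposition 2(a), these differences $z-z'$ span $\mathbb R^p$. Lemma 2 now gives $T_n=O_p(n^{-1/2})$ under the null hypothesis. Under the alternative it gives $T_n\ge c'\|\beta-\beta_0\|-O_p(n^{-1/2})$ for a constant $c'>0$. The test that rejects when $T_n>(M_n/n)^{1/2}$ has uniformly vanishing errors. □
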